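# Convergence Rates and the Number of Policy Evaluations

Claude

*Autonomous unpublished manuscript*

Policy iteration is Newton's method for the Bellman equation [6, 11]. To save policy evaluations, Raman and Joshi [13] proposed Value-Policy Iterations (VPI), which runs value iteration until the Bellman residual has shrunk by a factor $\rho$ and only then evaluates a policy. They study its superlinear convergence and conjecture a quadratic rate. We determine what a rate of convergence implies about the number of evaluations. Throughout, the state and control sets are finite, the data are real numbers, and evaluations are exact. We count evaluations, not total work.

1. **No linear rate gives a bound polynomial in the size of the problem.** For every $\rho\in(0,1)$, policy iteration can take $2^d$ steps on $2d+2$ states, although its error and its residual both shrink by the factor $\rho$ at every step (Theorem 1.7).
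2. **The worst case of VPI.** With $m$ state-control pairs and horizon $H$, put $\Lambda=\log H/\log(1/\rho)$. VPI never needs more than $2m(1+\Lambda)$ evaluations. This is tight up to an absolute constant when $\rho\le1/2$, $m\ge50$, $H\ge m^3$ and $1+\Lambda\le2^{m/12}$ (Theorems 1.10 and 2.2).
3. **The rates that do give a polynomial bound.** Suppose the errors satisfy $e_0\le 1/2$ and $e_{k+1}\le\varphi(e_k)e_k$, where $0<\varphi\le1/2$ is nondecreasing. This forces a number of steps polynomial in $m$ if and only if $\varphi(t)\le t^\gamma$ for some $\gamma>0$ (Theorem 3.3).

Policy iteration takes $O(mH\log H)$ steps [8, 14, 16], and $O(m)$ approximate solves of accuracy $\Theta(1/H)$ yield an exact solution [7]. Exponential lower bounds for policy iteration are known [4, 5, 9, 17], but they do not assert fast convergence along the run. When $\log H$ is polynomial in $m$, as in [9], the second result shows that VPI needs only polynomially many evaluations. Our exponential examples therefore use numbers with exponentially many bits. They rule out strongly polynomial bounds, as [1, 10] do for interior point methods.

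## 1 Discounted Infinite-Horizon MDP

### 1.1 Notation

There are $n$ states. State $i$ has a finite control set $U(i)$, and $m=\sum_i|U(i)|$. The costs are $g(i,u)$, the transition probabilities are $p_{ij}(u)$, the discount factor is $\alpha\in(0,1)$, and the **horizon** is $H=1/(1-\alpha)$. We write

$$Q_J(i,u)=g(i,u)+\alpha\sum_jp_{ij}(u)J(j),\qquad TJ(i)=\min_uQ_J(i,u),\qquad T_\mu J(i)=Q_J(i,\mu(i)).$$

A stationary policy $\mu$ has transition matrix $P_\mu$ and cost vector $J_\mu=T_\mu J_\mu$. It is **greedy** for $J$ if $T_\mu J=TJ$. The optimal cost vector is $J^*$, and $\|\cdot\|$ is the sup norm.

The **error** and the **residual** of $\mu$ are

$$e(\mu)=\|J_\mu-J^*\|,\qquad r(\mu)=\|J_\mu-TJ_\mu\|.$$

The **gain** of control $u$ at state $i$ under $\mu$ is $J_\mu(i)-Q_{J_\mu}(i,u)$. A greedy policy for $J_\mu$ maximizes the gain at each state, and $r(\mu)$ is the largest gain.

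We use the following standard facts [2].

**Proposition 1.1**

(a) $T$ and $T_\mu$ are monotone and nonexpansive.

(b) $J^*$ is the unique fixed point of $T$, and $T^tJ\to J^*$ for every $J$. A policy is optimal if and only if it is greedy for $J^*$.

(c) If $T_\mu W\le W$, then $J_\mu\le W$.

### 1.2 Algorithm

A **run of policy iteration of length $K$** is a sequence $\mu_0,\dots,\mu_K$ in which $\mu_{k+1}$ is greedy for $J_{\mu_k}$ and only $\mu_K$ is optimal.

We state VPI with a sequence of tolerances $\rho_k\in(0,1)$. The algorithm of [13] has $\rho_k=\rho$, and this is our default.

1. **Initialization:** Take $J_0\ne J^*$ and set $\epsilon_0=\|TJ_0-J_0\|$ and $k=0$.
2. **Value Iteration:** Let $t_k$ be the least $t\ge1$ with $\|T^tJ_k-T^{t-1}J_k\|<\rho_k\epsilon_k$. Call this norm $\epsilon_{k+1}$, and let $\mu^{k+1}$ be greedy for $T^{t_k-1}J_k$.
3. **Policy Evaluation:** Set $J_{k+1}=J_{\mu^{k+1}}$. Stop if $\mu^{k+1}$ is optimal. Otherwise increase $k$ and go to step 2.

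If $\epsilon_k=0$, then $\mu^k$ is optimal. Hence step 2 always ends.

> **Remark 1.2.** In [13] the algorithm stops once $\epsilon_{k+1}$ is below a given $\delta>0$. This does not affect our lower bounds, since we may multiply all costs by a large constant.

### 1.3 Upper Bound

The proof adapts the elimination argument of [8, 14, 16].

**Theorem 1.3 (Upper Bound)**

For every $\rho\in(0,1)$, VPI performs at most $2m(1+\Lambda)$ evaluations, where $\Lambda=\log H/\log(1/\rho)$.

*Proof.* Let $\Delta_\mu=T_\mu J^*-J^*\ge0$. Each state has an optimal control, so $\|\Delta_\mu\|$ takes at most $m-n$ positive values. Since $J_\mu-J^*=(I-\alpha P_\mu)^{-1}\Delta_\mu$,

$$\|\Delta_\mu\|\le e(\mu)\le H\|\Delta_\mu\|.$$

For $k\ge1$ we have $J^*\le TJ_k\le J_k$. By nonexpansiveness,

$$\epsilon_{k+1}\le r(\mu^k)\le e(\mu^k)\le H\|\Delta_{\mu^k}\|.$$

Now let $l>k$ and $W=T^{t_{l-1}-1}J_{l-1}$. Then $T_{\mu^l}W=TW\le W$, so $J_l\le W$. For an optimal $\mu^*$ we have $W\le T_{\mu^*}W+\epsilon_l\mathbf 1$, and hence $W-J^*\le H\epsilon_l\mathbf 1$. Therefore

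$$\|\Delta_{\mu^l}\|\le H\epsilon_l\le H^2\rho^{\,l-k-1}\|\Delta_{\mu^k}\|.$$

With $L=2+\lfloor2\Lambda\rfloor$, it follows that $\|\Delta_{\mu^k}\|$ strictly decreases along $k=1,1+L,1+2L,\dots$. So there are at most $1+(m-n)L\le2m(1+\Lambda)$ evaluations. □

### 1.4 A Counter Driven by Its Own Convergence

We build a binary counter from two known devices. The first, due to Friedmann [5] and Fearnley [4], hides a large improvement behind a slow cycle while small improvements keep the state busy. The second is a two-signal recursion with repeatedly squared weights, modelled on the linear program in [1]. Here the small improvements shrink as the costs converge, and their decay determines when each bit is set.

Fix $\rho\in(0,1)$ and integers $M,d\ge1$. For $0\le j\le d$, put

$$z=\frac{\rho}{4000},\qquad \sigma=\frac1{20},\qquad \eta_j=z^{2^{d-j}},\qquad \theta_j=\prod_{l=j+1}^d\eta_l=\frac{\eta_j}{z},\qquad \xi=\frac{\theta_0}{8M}.$$

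Take any horizon $H\ge M^2z^{-2^{d+1}}$. Then $H\ge\xi^{-2}$.

**States and signals.** There is a reference state $o$, there are **sources** $s_0,\dots,s_{M-1}$, and there are **latches** $(j,a)$ for $1\le j\le d$ and $a\in\{0,1\}$. Given $J$, write $h(s)=J(s)-J(o)$. Define the linear forms

$$x_0^a=\frac1{2M}\sum_{l\equiv a\ (\mathrm{mod}\ 2)}h(s_l),\qquad x_j^0=\frac{h(j,0)+h(j,1)}4,\qquad x_j^1=\eta_jw_{j-1}\quad(j\ge1),$$

where $w_j=x_j^0+x_j^1$. Each $x_j^a$ has nonnegative coefficients whose sum is at most $1/2$.

**Controls.** Each state $s\ne o$ has two inputs $X,Y$ and a speed $\theta$:

| state | $X$ | $Y$ | $\theta$ |
|---|---|---|---|
| source $s_l$ | $2M\eta_0^{\,l}$ | $0$ | $\theta_0/(2M)$ |
| latch $(j,a)$ | $x_{j-1}^a$ | $x_{j-1}^{1-a}$ | $\theta_j$ |

It has three controls, each described by an affine form $F_{s,u}(h)$:

$$\mathrm{open}_0:\ X+\sigma x_d^0,\qquad \mathrm{open}_1:\ X+\sigma x_d^1,\qquad \mathrm{closed}:\ (1-\theta)h(s)+\theta Y.$$

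The state $o$ has one control, with $F=0$.

**Costs and transitions.** Let $g(s,u)$ be the constant term of $F_{s,u}$. For $s'\ne o$, let $\alpha p_{ss'}(u)$ be the coefficient of $h(s')$ in $F_{s,u}+\xi w_d$. The remaining probability goes to $o$. The linear coefficients of $F_{s,u}$ sum to at most $1-2\xi$, those of $w_d$ sum to at most $1$, and $1-\xi\le\alpha$. So these are valid probabilities.

By construction,

$$Q_J(s,u)=F_{s,u}(h)+\xi w_d+\alpha J(o).$$

For $J=J_\mu$, the equation at $o$ and then the remaining equations give

$$J_\mu(o)=\xi Hw_d,\qquad h(s)=F_{s,\mu(s)}(h). \tag{1}$$

In particular $h\ge0$, and the gain of $u$ at $s$ is $h(s)-F_{s,u}(h)$.

**Policies.** Let $K=M2^d$. For $0\le k\le K$, put

$$i=\lfloor k/2^d\rfloor,\qquad b_j=\lfloor k/2^{d-j}\rfloor\bmod2\quad(0\le j\le d).$$

At level $j\ge1$, call the latch $(j,b_{j-1})$ **active** and the other latch **idle**. Define $\mu_k$ as follows.

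- The source $s_l$ is closed if and only if $l<i$.
- The active latch of level $j$ is closed if and only if $b_j=1$.
- The idle latch of level $j$ is closed if and only if $k>0$ and $b_j=\dots=b_d=0$.
- Every other source or latch uses $\mathrm{open}_{b_d}$.

All costs are nonnegative and $\mu_K$ incurs none. So $\mu_K$ is optimal and $J^*=0$.

Fix $k<K$ and evaluate all forms at $J_{\mu_k}$. Write

$$y_j=x_j^{b_j},\qquad \ell_j=x_j^{1-b_j},\qquad \beta=\sigma y_d.$$

We will see that $y_j$ is the high signal of level $j$ and $\ell_j$ is the low one. Call level $j\in\{0,\dots,d\}$ **ripe** if $b_l=1$ for all $l>j$. Level $d$ is always ripe.

**Lemma 1.4 (Signal Lemma)**

(a) $w_j\le\frac23w_{j-1}$ for $j\ge1$, and $\eta_0^{\,i}\le w_0\le2\eta_0^{\,i}$.

(b) $\ell_j\le w_j/10$ for all $j$. If $j\ge1$ and $b_j=0$, then $w_j\ge w_{j-1}/4$.

(c) $w_d\ge\theta_jw_j>0$ for all $j$. If $j$ is ripe, then $w_d\le2\theta_jw_j$. Otherwise $w_d\ge\theta_jw_j/(4z)$.

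*Proof.* By (1), an open state has $h=X+\beta$ and a closed state has $h=Y$. Hence

$$w_0=\sum_{l=i}^{M-1}\Big(\eta_0^{\,l}+\frac\beta{2M}\Big), \tag{2}$$

and for $j\ge1$,

$$\begin{aligned}
b_j=1:&\qquad y_j=\eta_jw_{j-1},&&\ell_j=\tfrac14(2\ell_{j-1}+\beta);\\
b_j=0:&\qquad \ell_j=\eta_jw_{j-1},&&y_j=\tfrac14(w_{j-1}+2\beta)\ \text{ or }\ \tfrac14(2y_{j-1}+\beta).
\end{aligned} \tag{3}$$

The two values in the last line correspond to an open and a closed idle latch.

We first prove (a). In every case of (3), $w_j\le(\frac12+z)w_{j-1}+\beta/2$. If $\beta\le\sigma w_j$, this gives $w_j\le\frac23w_{j-1}$. Since $\beta\le\sigma w_d$, downward induction proves the first claim, together with

$$\beta\le\sigma(2/3)^{d-j}w_j\qquad(0\le j\le d). \tag{4}$$

By (2) and (4), $\eta_0^{\,i}\le w_0\le\eta_0^{\,i}/(1-z)+\sigma w_0/2$. This gives the second claim.

For (b), we show by upward induction that

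$$\ell_j\le4\eta_jw_j+\beta. \tag{5}$$

By (4), this implies $\ell_j\le(4z+\sigma)w_j\le w_j/10$. The source $s_i$ contributes to $y_0$, so $\ell_0\le2\eta_0^{\,i+1}+\beta/2$, and (5) holds for $j=0$. Suppose it holds for $j-1$.

If $b_j=0$, then $2y_{j-1}\ge w_{j-1}$ and (3) give $w_j\ge w_{j-1}/4$. Thus $\ell_j\le4\eta_jw_j$.

If $b_j=1$, then $\eta_{j-1}=\eta_j^2$ and $w_j\ge\eta_jw_{j-1}$ give

$$\ell_j\le2\eta_j^2w_{j-1}+\tfrac34\beta\le2\eta_jw_j+\beta.$$

Finally, we prove (c). Every ratio $w_l/w_{l-1}$ is at least $\eta_l$. If $b_l=0$, it is at least $1/4\ge\eta_l/(4z)$. Multiplying over $l>j$ gives both lower bounds. If $b_l=1$, the ratio equals $\eta_l/(1-\ell_l/w_l)$. By (4) and (5),

$$\sum_{l=1}^d\frac{\ell_l}{w_l}\le8z+3\sigma<\frac12.$$

So $\prod_{l>j}(1-\ell_l/w_l)\ge1/2$, which gives the upper bound for ripe $j$. □

**Lemma 1.5 (Increment Lemma)**

For $k<K$, the policy $\mu_{k+1}$ is the unique greedy policy for $J_{\mu_k}$, and $r(\mu_k)\ge w_d/25$. The gains at a closed idle latch of level $j$ are at most $w_{j-1}$. All other gains are at most $5w_d$.

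*Proof.* At every open state, changing to $\mathrm{open}_{1-b_d}$ has gain

$$\Gamma=\sigma(y_d-\ell_d)\in[\,w_d/25,\ w_d/20\,].$$

The source $s_i$ is open, so $r(\mu_k)\ge\Gamma$. We now compare the controls at each kind of state.

*The source $s_i$ and the open active latches.* Regard $s_i$ as having level $j=0$. The gain $G$ of closing is $\theta_0(\eta_0^{\,i}+\beta/(2M))$ at $s_i$. It is $\theta_j(y_{j-1}+\beta-\ell_{j-1})$ at an open active latch, where $b_j=0$. By Lemma 1.4(a, b), (2) and (4), in both cases

$$\tfrac12\theta_jw_j\le G\le5\theta_jw_j.$$

Now apply Lemma 1.4(c). We always have $G\le5w_d$. If $j$ is ripe, then $G\ge w_d/4>\Gamma$, and the state closes. Otherwise $G\le20zw_d<\Gamma$, and it changes to $\mathrm{open}_{1-b_d}$.

*Sources $s_l$ with $l>i$.* The gain of closing is

$$\theta_0\big(\eta_0^{\,l}+\beta/(2M)\big)\le\eta_0\theta_0w_0+\beta/2\le(z+\sigma/2)w_d<\Gamma.$$

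These states change to $\mathrm{open}_{1-b_d}$.

*Closed sources and closed active latches.* Here $h=Y<X$, so both open controls have negative gain. These states stay closed.

*Open idle latches.* Closing has gain $\theta_j(\ell_{j-1}+\beta-y_{j-1})<0$. These states change to $\mathrm{open}_{1-b_d}$.

*Closed idle latches.* The better open control is $\mathrm{open}_{1-b_d}$. Its gain is $y_{j-1}-\ell_{j-1}-\sigma\ell_d\in(0,w_{j-1}]$, so it is chosen.

It remains to identify the new policy. Let $j$ be the smallest ripe level, so that $j=0$ or $b_j=0$. Exactly one open state closes: the source $s_i$ if $j=0$, and the active latch of level $j$ otherwise. All latches that are idle at time $k$ end up open.

Adding one to $k$ flips exactly the bits $b_j,\dots,b_d$, and it increases $i$ exactly when $j=0$. At levels $1\le l\le j$ the two latches keep their roles, and their new controls agree with $\mu_{k+1}$. At levels $l>j$ they exchange roles. There the closed latch becomes idle and the open latch becomes active. This also agrees with $\mu_{k+1}$, because the new bits $b_l,\dots,b_d$ are zero. □

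**Lemma 1.6 (Decay Lemma)**

For $k<K$, we have $r(\mu_{k+1})\le1000z\,r(\mu_k)$ and $e(\mu_{k+1})\le16z\,e(\mu_k)$. Moreover,

$$\xi Hw_d\le e(\mu_k)\le2\xi Hw_d. \tag{6}$$

*Proof.* The definitions of the signals and Lemma 1.4 give

$$0\le h\le4Mw_0\le4Mw_d/\theta_0=w_d/(2\xi)\le\xi Hw_d.$$

Together with (1) and $J^*=0$, this proves (6).

The other claims are trivial if $k+1=K$. Otherwise, let primes denote values at time $k+1$, and let $j$ be the smallest ripe level at time $k$. Since $\mu_{k+1}$ is greedy, $F_{s,\mu_{k+1}(s)}(h)\le h(s)$ for all $s$. Iterating this monotone contraction gives $h'\le h$.

If $j\ge1$, then $b_j=0$ and $b'_j=1$. By Lemma 1.4,

$$w'_j\le2y'_j=2\eta_jw'_{j-1}\le2\eta_jw_{j-1}\le8\eta_jw_j.$$

If $j=0$, then $w'_0\le2\eta_0^{\,i+1}\le2\eta_0w_0$. As $\eta_j=z\theta_j$, in both cases

$$w'_d\le w'_j\le8z\theta_jw_j\le8zw_d.$$

With (6), this bounds the error. The closed idle latches of $\mu_{k+1}$ lie at levels $l>j$, so Lemma 1.5 gives

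$$r(\mu_{k+1})\le5w'_j\le40zw_d\le1000z\,r(\mu_k).\qquad\square$$

Lemmas 1.5 and 1.6 prove the following theorem.

**Theorem 1.7 (Long Runs at Any Linear Rate)**

Let $\rho\in(0,1)$, $M,d\ge1$ and $H\ge M^2(4000/\rho)^{2^{d+1}}$. There is a discounted MDP with horizon $H$, with $M+2d+1$ states, and with at most three controls per state, on which policy iteration has a run of length $M2^d$. No ties occur, and at every step

$$e(\mu_{k+1})\le\frac\rho4\,e(\mu_k),\qquad r(\mu_{k+1})\le\frac\rho4\,r(\mu_k).$$

> **Remark 1.8.** A common way to safeguard Newton's method is to try the full step first, and accept it if an $\ell^p$ norm of the residual falls by a prescribed factor. If that factor does not depend on the numerical data, then for small $\rho$ every full step in Theorem 1.7 is accepted. So no such safeguard gives a strongly polynomial bound for the Bellman equation.

### 1.5 Lower Bounds

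On a run as above, VPI has no reason to perform extra value iterations, except in its first round. The next lemma handles that round. Put $\lambda=10^{-4}$.

**Lemma 1.9 (Transfer Lemma)**

Let $\mu_0,\dots,\mu_K$ be a run of policy iteration without ties, with $K\ge1$ and $r(\mu_{k+1})\le\frac\rho4r(\mu_k)$. Suppose that $\mu_1$ is also the unique greedy policy for

$$W=J_{\mu_0}+\lambda(TJ_{\mu_0}-J_{\mu_0}).$$

Then there is an MDP with one more state, two more state-control pairs, and horizon multiplied by $1/\lambda$, on which VPI performs exactly $K$ evaluations. VPI starts from the cost vector of a policy, and any tolerances with $\rho_0,\dots,\rho_{K-1}\ge\rho$ are allowed.

*Proof.* Use the discount factor $\alpha'=1-\lambda(1-\alpha)$, the costs $\lambda g$, and the transition matrices $((1-\lambda)I+\lambda\alpha P_\mu)/\alpha'$. The new Bellman operator is $T'=(1-\lambda)I+\lambda T$. Cost vectors and greedy policies are unchanged, and residuals are multiplied by $\lambda$.

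Add a state that is never entered. Give it two controls, of costs $B>0$ and $0$, leading to the same old state. Start from the cost vector $J_0$ of $\mu_0$ extended by the control of cost $B$.

Then $\epsilon_0\ge B$, whereas $T'J_0$ does not depend on $B$ and equals $W$ on the old states. The test in step 2 fails for $t=1$, so $t_0=2$ when $B$ is large. Thus $\mu^1$ is $\mu_1$ extended by the free control, and

$$\epsilon_1\ge\lambda\|TW-W\|\ge\lambda(1-2\lambda)r(\mu_0)\ge\tfrac12\lambda r(\mu_0).$$

Now suppose that $1\le k<K$, that $\mu^k$ is $\mu_k$ with the free control, and that $\epsilon_k\ge\frac12\lambda r(\mu_{k-1})$. The residual of $J_k$ is $\lambda r(\mu_k)\le\frac12\rho\epsilon_k<\rho_k\epsilon_k$. Hence $t_k=1$, $\epsilon_{k+1}=\lambda r(\mu_k)$, and $\mu^{k+1}$ is $\mu_{k+1}$ with the free control. □

The counter satisfies the hypothesis on $W$. Under $\mu_0$ no state is closed, so $r(\mu_0)\le5w_d$. The inequalities in the proof of Lemma 1.5 show that the best control at each open state beats the others by at least $w_d/100$. Replacing $J_{\mu_0}$ by $W$ changes each $Q$-value by at most $5\lambda w_d<w_d/200$.

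**Theorem 1.10 (Worst Case of VPI)**

(a) For every sequence of tolerances $\rho_k\in(0,1)$ and every $d\ge1$, there is a discounted MDP with $2d+3$ states and at most three controls per state on which VPI, from a suitable start, performs $2^d$ evaluations.

(b) Let $\rho\le1/2$, $m\ge50$ and $H\ge m^3$. Let $E$ be the largest number of evaluations that VPI with tolerance $\rho$ can perform on a discounted MDP with at most $m$ state-control pairs and horizon $H$. Then

$$\frac m{2000}\min\{1+\Lambda,\ 2^{m/12}\}\le E\le2m(1+\Lambda).$$

*Proof.* For (a), apply Lemma 1.9 to the counter with $M=1$ and $\rho=\min_{k<2^d}\rho_k$.

The upper bound in (b) is Theorem 1.3. For the lower bound, note that $\rho\le1/2$ gives $1/z\le\rho^{-13}$ and $1/\lambda\le\rho^{-14}$.

First suppose $\Lambda\ge200$. Take

$$M=\lfloor m/7\rfloor,\qquad d=\big\lfloor\log_2\min\{\Lambda/100,\ 2^{m/12}\}\big\rfloor\ge1.$$

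Then

$$\lambda^{-1}M^2z^{-2^{d+1}}\le H^{2/3}\rho^{-14-26\cdot2^d}\le H^{2/3}\rho^{-33\cdot 2^d}\le H^{2/3}\rho^{-\Lambda/3}=H.$$

So the counter can be built with horizon $\lambda H$. Lemma 1.9 gives an MDP with horizon $H$ and $3(M+2d)+3\le m$ pairs. The number of evaluations is

$$M2^d\ge\frac m{16}\min\{\Lambda/100,\ 2^{m/12}\},$$

which is at least the claimed bound.

Now suppose $\Lambda<200$. It suffices to obtain $K=m-4$ evaluations. Put $a_0=z$ and $a_{k+1}=a_k^2/(\frac34+2a_k)$, so that $a_{k+1}\le2za_k$. Take horizon $\lambda H$, a cost-free absorbing state, and one further state $1$ with controls $a\in\{a_0,\dots,a_{K-1},0\}$. Control $a$ costs $a^2$ and has $\alpha p_{11}(a)=\frac14-2a$.

If $J$ vanishes at the absorbing state and $J(1)=v$, then

$$Q_J(1,a)=v/4-v^2+(a-v)^2.$$

So the greedy control is the one nearest to $v$. Control $a_k$ has cost $v=a_{k+1}$ and residual in $[\frac34v,v]$. Policy iteration therefore visits $a_0,\dots,a_{K-1},0$, and each step multiplies the residual by at most $3z\le\rho/4$. Also $W(1)\in[(1-\lambda)a_1,a_1]$, whose nearest control is $a_1$. Lemma 1.9 gives $K$ evaluations with $K+4=m$ pairs. □

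> **Remark 1.11.** With the tolerances $\rho_k=\rho^{2^k}$, the proof of Theorem 1.3 gives $\|\Delta_{\mu^{k+2}}\|<\|\Delta_{\mu^k}\|$ whenever $k\ge1$ and $2^k\ge\Lambda$. The count then drops to at most $2m+\log_2(1+\Lambda)$. By Theorem 1.10(a), no prescribed sequence of tolerances gives a bound polynomial in $m$ alone.

## 2 Stochastic Shortest Path

### 2.1 Notation

Now take $\alpha=1$ and let $1-\sum_jp_{ij}(u)$ be the probability of termination. A policy is **proper** if it terminates with probability one from every state. As in [3], we assume:

1. Some policy is proper.
2. Each improper policy has infinite cost from some state.

The horizon $H$ is the largest expected time to termination over all proper policies and all initial states. VPI starts from the cost vector of a proper policy.

**Proposition 2.1** ([3])

Under these assumptions Proposition 1.1 remains true. Moreover, $T_\mu W\le W$ implies that $\mu$ is proper.

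### 2.2 Evaluation Bounds

**Theorem 2.2**

Theorems 1.3, 1.7 and 1.10 hold for stochastic shortest path problems, with the same restrictions on the parameters.

*Proof.* If $J_k$ is the cost vector of a proper policy, then $W=T^{t_k-1}J_k$ satisfies $T_{\mu^{k+1}}W\le W$. By induction every $\mu^k$ is proper. An optimal policy is proper as well. For all these policies $(I-P_\mu)^{-1}\mathbf 1\le H\mathbf 1$. This is the only property of $H$ used in the proof of Theorem 1.3.

For the lower bounds, regard a discounted MDP as a shortest path problem that terminates with probability $1-\alpha$ at each step. The Bellman operator and the horizon are unchanged, and the start in Lemma 1.9 is the cost vector of a proper policy. □

## 3 Higher Orders of Convergence

### 3.1 A Counting Lemma

A lemma of Goemans, presented in [12], states that a positive sequence of $\{0,\pm1\}$-combinations of $N$ fixed real numbers can halve only $O(N\log N)$ times. It turns linear convergence into a strongly polynomial bound. The costs of policies are rational functions of the data, and Theorem 1.7 shows that the corresponding statement for such functions is false.

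The statement becomes true if halving is replaced by squaring. The proof uses the pigeonhole method of Siegel [15]. The **length** of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 3.1 (Counting Lemma)**

Let $N,D,\tau\ge1$ be integers, let $q>1$, and let $p\in\mathbb R^N$. For $1\le k\le K$, let $v_k=A_k(p)/B_k(p)$, where $A_k,B_k\in\mathbb Z[X_1,\dots,X_N]$ have degree at most $D$ and length at most $2^\tau$, and $B_k(p)\ne0$. If $0<v_1\le1/2$ and $0<v_{k+1}\le v_k^{\,q}$, then

$$K\le(2N+1)\left\lceil\frac{\log L}{\log q}\right\rceil,\qquad L=4\tau D(N+1)+1.$$

*Proof.* Suppose not, and put $R=2N+2$. Passing to a subsequence, we obtain $v_1,\dots,v_R$ with $v_1\le1/2$ and $v_{j+1}\le v_j^L$. By induction,

$$v_j\le\frac12\prod_{l<j}v_l^{L-1}. \tag{7}$$

List the $L^R$ numbers $\prod_jv_j^{c_j}$, with $0\le c_j<L$, in increasing order of $\sum_jc_jL^{j-1}$. By (7), each is at most half of its predecessor. Hence their $2^{L^R}$ subset sums are distinct. Clearing denominators, the polynomials

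$$\sum_{c\in\mathcal C}\ \prod_{j=1}^RA_j^{c_j}B_j^{L-1-c_j},\qquad\mathcal C\subset\{0,\dots,L-1\}^R,$$

take distinct values at $p$. So they are distinct polynomials.

Each has degree less than $RLD$, so only $(RLD)^N$ monomials can occur. Each coefficient is an integer of absolute value at most $L^R2^{\tau R(L-1)}$, so it has at most $2^{2\tau RL}$ possible values. Counting the polynomials and taking logarithms,

$$L^{2N+2}\le2\tau RL\,(RLD)^N\le(2\tau RDL)^{N+1}.$$

Thus $L\le2\tau RD=L-1$, a contradiction. □

### 3.2 Application to the Bellman Operator

Consider a discounted MDP or a stochastic shortest path problem. Let $N$ be $m$ plus the number of nonzero probabilities $p_{ij}(u)$, so that $n\le N\le m(n+1)$. Let $f$ denote either the error $e$ or the residual $r$.

**Theorem 3.2 (Order Above One)**

Let $q>1$ and $C>0$. Let $\nu_1,\dots,\nu_K$ be nonoptimal policies, proper in the shortest path case, such that

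$$Cf(\nu_1)\le\tfrac12,\qquad Cf(\nu_{k+1})\le\big(Cf(\nu_k)\big)^q.$$

Then

$$K=O\!\left(N\Big(1+\frac{\log 2N}{\log q}\Big)\right).$$

The implied constant is absolute. In particular, it does not depend on $C$, the costs, the probabilities or the horizon.

*Proof.* Take as variables the costs, the nonzero numbers $\alpha p_{ij}(u)$, and $C$. By Cramer's rule, $J_\nu(i)$ is a ratio of two determinants, with denominator $\det(I-\alpha P_\nu)\ne0$. In both determinants, the lengths of the entries of any row sum to at most $n+1$. So both have degree at most $n$ and length at most $(n+1)^n$.

For an optimal $\mu^*$, we have $e(\nu)=J_\nu(i)-J_{\mu^*}(i)$ for some $i$. Likewise, $r(\nu)=J_\nu(i)-Q_{J_\nu}(i,u)$ for some $i,u$. Hence $Cf(\nu)$ is a ratio of integer polynomials of degree at most $2n+1$ and length at most $2(n+1)^{2n}\le2^{3n^2}$. Apply Lemma 3.1 with $N+1$ variables. □

The policies in Theorem 3.2 need not be consecutive, and they may come from any algorithm. The theorem concerns evaluated policies, and says nothing about the residuals of intermediate value iterates.

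We can now identify the rates that bound the length of a run. Let $\varphi:(0,\frac12]\to(0,\frac12]$ be nondecreasing. Call a run of policy iteration **$\varphi$-fast** if

$$f(\mu_0)\le\tfrac12,\qquad f(\mu_{k+1})\le\varphi\big(f(\mu_k)\big)\,f(\mu_k)\quad(0\le k<K).$$

**Theorem 3.3 (Dichotomy)**

(a) Suppose there is $\gamma\in(0,1]$ with $\varphi(t)\le t^\gamma$ for all $t$. Then every $\varphi$-fast run has length $O(\gamma^{-1}N\log 2N)$.

(b) Otherwise, for every $d\ge1$ there is a discounted MDP with $2d+2$ states and at most three controls per state that has a $\varphi$-fast run of length $2^d$.

*Proof.* Part (a) is Theorem 3.2 with $C=1$ and $q=1+\gamma$.

For (b), put $\gamma=1/(13\cdot2^d)$ and choose $t_0\le1/2$ with $\varphi(t_0)>t_0^\gamma$. Take the counter with $M=1$ and $\rho=\varphi(t_0)\le1/2$.

At every time $k<K$ we have $i=0$, so Lemma 1.4 gives $\theta_0\le w_d\le2$. By (6), $e(\mu_k)/e(\mu_0)\ge\theta_0/4$. By Lemma 1.5, $r(\mu_k)\ge\theta_0/25$ and $r(\mu_0)\le10$. In either case $f(\mu_k)/f(\mu_0)\ge\theta_0/250$.

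Scale the costs so that $f(\mu_0)=1/2$. This does not change the run. For $k<K$,

$$f(\mu_k)\ge\frac{\theta_0}{500}\ge z^{2^d}\ge\rho^{13\cdot2^d}=\rho^{1/\gamma}>t_0.$$

Hence $\varphi(f(\mu_k))\ge\rho$, and Theorem 1.7 shows that the run is $\varphi$-fast. □

> **Remark 3.4.** Theorem 3.3 separates the two rates considered in [13]. A quadratic rate, with any constant $C$, can hold for only $O(N\log 2N)$ steps once $Cf\le1/2$. The two-state example in Theorem 1.10 shows that $\Omega(N)$ such steps can occur. A superlinear rate such as $\varphi(t)=\frac12\exp(-\sqrt{\log(1/t)})$ can hold for exponentially many steps.
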